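\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\bd}{\beta^{\dagger}}
\newcommand{\tT}{\mathsf{T}}
\newcommand{\povr}{\stackrel{p}{\longrightarrow}}
\newcommand{\dovr}{\stackrel{d}{\longrightarrow}}
\newcommand{\done}{\hfill$\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\Large\textbf{A short proof of asymptotic normality for multiple imputation in
logistic regression with two blocks of missing covariates}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
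We study logistic regression when either or both of two blocks of discrete
covariates may be missing at random. \cite{tran2023} stated that the two multiple
imputation estimators of \cite{lee2023}, MI1 and MI2, are consistent and
asymptotically normal. We give a short elementary proof of their theorem for MI1
under their conditions. The covariates may have infinite support, and the number
of imputations may grow at any rate. The proof rests on an exact identity: in
each imputation cell, the linearization error is a centered count times an
average residual. Two explicit examples show that the companion statement for MI2
is false, both in its limit and in its variance. For finite supports, the same
identity gives the correct limiting distribution of MI2.
\end{abstract}

\section{Introduction}\label{sec:intro}

Incomplete covariates are common in regression studies, and an analysis of the
complete cases alone can be biased even when the data are missing at random (MAR)
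in the sense of \cite{rubin1976}. With discrete variables, a natural remedy is to
copy each missing value from a randomly chosen subject with matching observed
values. Repeating the draw gives a multiple imputation (MI) version of the random
hot deck; see \cite{andridge2010} for a review.

Several authors have analyzed such estimators for a single pattern of
missingness. \cite{reilly1995} proposed the mean score method, in which an
unobserved score is replaced by an average over matching complete cases, and
\cite{reilly1997} related hot-deck MI to weighted likelihood. \cite{wang2009}
drew imputations from a kernel estimate of the conditional distribution and
proved asymptotic normality for general estimating equations. For several
patterns, imputation from complete cases corresponds to the complete-case missing
value restriction of \cite{little1993}. The influence function used below has the
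form of the doubly robust estimating function that \cite{tchetgen2018} gave under
that restriction.

For logistic regression with two blocks of covariates missing separately or
simultaneously, \cite{lee2023} introduced the MI1 and MI2 estimators. Their
large-sample theory is the subject of \cite{tran2023}, the work closest to ours.
The proof given there has three stages. The imputation noise is treated by a
central limit theorem (CLT) in the number of imputations, followed by further
CLTs in the sample size. Ratios of estimated selection probabilities are then
expanded by Taylor's formula. Finally, the estimator is compared with auxiliary
estimators obtained from an inverse function theorem.

Our aim is to prove their theorem for MI1 with none of these devices. We keep
their separation of the imputation noise from its conditional mean, and use three
observations.
\begin{enumerate}
\item An imputed record has the same distribution as the record it replaces. This
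bounds the imputation noise in one line and also controls the Hessian.
\item After grouping by cell, the entire linearization error is a sum of products
of a centered count and an average residual. Selection probabilities are never
estimated, so there is no ratio to expand.
\item The MI score is the gradient of a concave function, so its root can be
located directly.
\end{enumerate}
Grouping by cell is in the spirit of the mean score method. The third step is the
classical argument of \cite{cramer1946} combined with concavity, whose use in
such proofs is explained by \cite{hjort1993}. The only probabilistic limit
theorems needed are the law of large numbers and the CLT for independent and
identically distributed (i.i.d.) variables.

The first observation fails for MI2, and so does Theorem~2 of \cite{tran2023}.
The cause is known in survey sampling: \cite{chaput2015} pointed out that this
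kind of hot deck gives biased estimates of joint proportions. We give
counterexamples to that theorem and prove a corrected version for finite
supports.

Section~\ref{sec:model} describes the model and the estimators.
Section~\ref{sec:results} states the results, Section~\ref{sec:examples} contains
the counterexamples, and Section~\ref{sec:conclusion} concludes. The proofs are
in the Appendix.

\section{Model and Methods}\label{sec:model}

\subsection{Logistic Regression with Missing Covariates}

Let $Y$ be a binary outcome and let $X_1$ and $X_2$ be covariate vectors that may
be missing. The vector $V=(Z,W)$ consists of further covariates $Z$ and
surrogates $W$; both $Y$ and $V$ are always observed. The full record
$T=(Y,X_1,X_2,V)$ has a discrete law $P$, with finite or countably infinite
support. With $\mX=(1,X_1^\tT,X_2^\tT,Z^\tT)^\tT$ and $H(u)=1/(1+e^{-u})$, the
model is
\[
 P(Y=1\mid X_1,X_2,V)=H(\beta^\tT\mX).
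\]
At a parameter value $b$, the log-likelihood of one record, its gradient and its
negative Hessian are
\[
 \ell_b=Yb^\tT\mX-\log(1+e^{b^\tT\mX}),\qquad
 S_b=\mX\{Y-H(b^\tT\mX)\},\qquad
 J_b=\mX^{\otimes2}H'(b^\tT\mX),
\]
where $a^{\otimes2}=aa^\tT$. We regard all three as functions of $T$.

The indicators $\delta_1,\delta_2,\delta_3,\delta_4$ mark the four patterns in
which, respectively, nothing is missing, only $X_1$ is missing, only $X_2$ is
missing, and both are missing. The MAR assumption is
\begin{equation}\label{eq:mar}
 P(\delta_k=1\mid T)=\pi_k(Y,V),\qquad k=1,2,3,4.
\end{equation}
The observed parts of the record in the three incomplete patterns are
\[
 C_2=(Y,X_2,V),\qquad C_3=(Y,X_1,V),\qquad C_4=(Y,V).
\]
A value of $C_k$ with positive probability is called a \emph{cell}. The sample
consists of i.i.d.\ copies $(T_i,\delta_{i1},\dots,\delta_{i4})$, $i=1,\dots,n$.

\subsection{Review of the MI Estimation Methods}

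\cite{lee2023} impute from conditional empirical distribution functions.
Equivalently, each incomplete subject $i$, the \emph{recipient}, takes its
missing values from a subject $j$ drawn uniformly from its set of \emph{donors}.
\begin{description}
\item[MI1.] The donors of a recipient with pattern $k$ are the complete cases
with $C_{kj}=C_{ki}$. The completed record is therefore the donor's record $T_j$.
\item[MI2.] The donors are the subjects with $(Y_j,V_j)=(Y_i,V_i)$ for whom
everything that the recipient lacks is observed.
\end{description}
Each recipient makes $M$ draws, and all draws are independent given the sample.
Denote the completed records by $T_{i1},\dots,T_{iM}$, with $T_{iv}=T_i$ for a
complete case. For a function $f$ of the record, let
\[
 \hP f=\frac1{nM}\sum_{i=1}^n\sum_{v=1}^M f(T_{iv})
\]
under MI1, and let $\hP_2f$ be the same average under MI2. The estimators
$\hb_{M1}$ and $\hb_{M2}$ solve $\hP S_b=0$ and $\hP_2S_b=0$, respectively.

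The MI1 method is defined only on the event $A_n$ that every recipient has a
donor; elsewhere an empirical distribution function is $0/0$. A limit theorem for
$\hb_{M1}$ thus presupposes that
\begin{equation}\label{eq:defined}
 P(A_n)\to1,
\end{equation}
which \cite{tran2023} leave implicit and which we take as understood throughout.
It is automatic if the support is finite and $\pi_1>0$, because every support
point then eventually occurs among the complete cases. To take expectations, we
set $f(T_{iv})=0$ for a recipient without donors. This changes nothing on $A_n$.

\section{Asymptotic Results}\label{sec:results}

For a function $f$ of the record and $k=2,3,4$, put $m_k=\E(f\mid C_k)$ and
$\rho_k=\pi_k/\pi_1$, and define
\begin{equation}\label{eq:Phi}
 \Phi(f)=\delta_1f+\sum_{k=2}^4\bigl\{\delta_km_k+\delta_1\rho_k(f-m_k)\bigr\}.
\end{equation}
We write $\Phi_i(f)$ for its value on subject $i$. Since
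$1+\rho_2+\rho_3+\rho_4=1/\pi_1$, we also have
$\Phi(f)=\delta_1f/\pi_1+\sum_km_k(\delta_k-\delta_1\pi_k/\pi_1)$. Hence
$\Phi_i(S_\beta)$ is the vector $\Phi_i(\beta,\pi_i)$ of \cite{tran2023}. Their
corresponding vector for MI2 is $\Psi(S_\beta)$, where
\begin{gather*}
 \Psi(f)=\delta_1f+(1-\delta_1)m_4+(\kappa_2+\kappa_3+\delta_1\rho_4)(f-m_4),\\
 \kappa_2=\frac{(\delta_1+\delta_3)\pi_2}{\pi_1+\pi_3},\qquad
 \kappa_3=\frac{(\delta_1+\delta_2)\pi_3}{\pi_1+\pi_2}.
\end{gather*}
Their regularity conditions are as follows.
\begin{description}
\item[(C1)] The support of $V$ is free of $\beta$, and $\pi_k(y,v)>0$ for all
$k$, both values of $y$, and all $v$ in this support.
\item[(C2)] The matrices $\E\{\Phi(S_b)^{\otimes2}\}$ and
$\E\{\Psi(S_b)^{\otimes2}\}$ are positive definite for $b$ near $\beta$.
\item[(C3)] For $b$ near $\beta$, the derivative in $b$ of a subject's term
$M^{-1}\sum_vS_b(T_{iv})$, under either method, is dominated by an integrable
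function $g(T_i)$.
\end{description}
Every support point can occur as a complete case, so (C1) and (C3) give
\begin{equation}\label{eq:dom}
 \|J_b\|\le g\quad\text{for $b$ near $\beta$},\qquad \E g<\infty.
\end{equation}
This is our only use of (C3). Let $G=\E J_\beta$. All limits are taken as
$n,M\to\infty$, with no relation between the two.

\begin{lemma}\label{lem}
Assume (C1), and let $f$ be a real function of the record.
\begin{description}
\item[(i)] $\E(\hP|f|)\le\E|f|$.
\item[(ii)] If $\E f^2<\infty$, then $\Phi(f)$ has mean $\E f$ and finite
variance, and
\[
 \hP f=\frac1n\sum_{i=1}^n\Phi_i(f)+o_p(n^{-1/2}).
\]
\item[(iii)] If $\E|f|<\infty$, then $\hP f\povr\E f$.
\end{description}
\end{lemma}

The following is Theorem~1 of \cite{tran2023}, together with uniqueness of the
root.

\begin{theorem}\label{thm:1}
Assume (C1)--(C3). With probability tending to one, $\hP S_b=0$ has exactly one
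solution $\hb_{M1}$. It is consistent for $\beta$, and
\[
 \sqrt n(\hb_{M1}-\beta)\dovr
 \mN\bigl(0,\;G^{-1}\E\{\Phi(S_\beta)^{\otimes2}\}G^{-1}\bigr).
\]
\end{theorem}

Theorem~2 of \cite{tran2023} asserts consistency and the same limit law for
$\hb_{M2}$, with $\Psi$ in place of $\Phi$. Its proof takes the mean imputed
score of a recipient to be the average of the donors' own scores. Under MI2,
however, a completed record with pattern 2 joins the donor's $X_1$ to the
\emph{recipient's} $X_2$, and these are independent given $(Y,V)$. The relevant
law of the completed records is therefore
\[
 Q(y,x_1,x_2,v)=(\pi_1+\pi_4)P(y,x_1,x_2,v)
 +(\pi_2+\pi_3)P(y,v)P(x_1\mid y,v)P(x_2\mid y,v).
\]
Write $Qf$ for the mean of $f$ under $Q$. To state the correct result, put
\[
 a_2=\sum_{x_1}f(Y,x_1,X_2,V)P(x_1\mid Y,V),\qquad
 a_3=\sum_{x_2}f(Y,X_1,x_2,V)P(x_2\mid Y,V),
\]
let $\bar a=\E(a_2\mid Y,V)=\E(a_3\mid Y,V)$, and define
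\[
 \Gamma(f)=\delta_1f+\{\delta_2a_2+\kappa_2(a_3-\bar a)\}
 +\{\delta_3a_3+\kappa_3(a_2-\bar a)\}
 +\{\delta_4m_4+\delta_1\rho_4(f-m_4)\}.
\]

\begin{theorem}\label{thm:2}
Assume (C1) and (C2), and let $T$ have finite support. Then $QS_b=0$ has a unique
solution $\bd$, and, with $G_\dagger=QJ_{\bd}$,
\[
 \sqrt n(\hb_{M2}-\bd)\dovr
 \mN\bigl(0,\;G_\dagger^{-1}\E\{\Gamma(S_{\bd})^{\otimes2}\}G_\dagger^{-1}\bigr).
\]
Thus $\hb_{M2}$ is consistent for $\beta$ if and only if $QS_\beta=0$. This holds
in particular when $X_1$ and $X_2$ are independent given $(Y,V)$, since then
$Q=P$.
\end{theorem}

\section{Examples}\label{sec:examples}

In both examples $\pi_k\equiv1/4$, and $X_1$, $X_2$ and $Z$ are uniform on
$\{-1,1\}$, with $Z$ independent of $(X_1,X_2)$. The surrogates are
$W_l=X_l\varepsilon_l$, $l=1,2$, where the $\varepsilon_l$ are signs with mean
$\tau$, independent of each other and of all else. We compute at $\tau=0$, where
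$V$ is independent of $(Y,X_1,X_2)$ in both examples. By continuity, the
discrepancies persist for small $\tau>0$, where the surrogates are informative.
Put $U=2Y-1$.

Conditions (C1) and (C3) are immediate. For (C2), let $f=a^\tT S_b$ and suppose
that $\Phi(f)$ or $\Psi(f)$ vanishes almost surely. The incomplete patterns force
the conditional means occurring in it to vanish, and pattern 1 then forces $f=0$.
Hence $a^\tT\mX=0$, and $a=0$ because $(X_1,X_2,Z)$ takes all eight values in
both examples.

\medskip\noindent\textbf{Example 1: MI2 can be inconsistent.}
Let $\E(X_1X_2)=1/2$ and $\beta=(0,\log3,0,0)^\tT$, so that
$H(\beta^\tT\mX)=1/2+X_1/4$. Then $\E(X_1\mid Y)=U/2$ and $\E(X_2\mid Y)=U/4$.
The $X_2$ component of $S_\beta$ is $s=X_2U/2-X_1X_2/4$, which has mean zero
under $P$. Making $X_1$ and $X_2$ conditionally independent leaves
$\E(X_2U)=1/4$ unchanged and lowers $\E(X_1X_2)$ to $1/8$. Therefore
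\[
 Qs=\frac12\Bigl(\frac18-\frac1{32}\Bigr)=\frac3{64}\ne0,
\]
and $\hb_{M2}$ is inconsistent by Theorem~\ref{thm:2}.

\medskip\noindent\textbf{Example 2: $\Psi$ can give the wrong variance when MI2 is
consistent.}
Let $X_1$ and $X_2$ be independent and let $\beta=0$. Then $Q=P$ and $G=I/4$. For
the $X_1$ component $s=X_1U/2$ of the score, we have $m_4=a_2=\bar a=0$ and
$a_3=s$, so
\[
 \Gamma(s)=\bigl(\tfrac52\delta_1+\tfrac32\delta_3\bigr)s,\qquad
 \Psi(s)=\bigl(3\delta_1+\tfrac12\delta_2+\tfrac12\delta_3\bigr)s.
\]
The estimated coefficient of $X_1$ has asymptotic variance
$16\E\{\Gamma(s)^2\}=17/2$, whereas $16\E\{\Psi(s)^2\}=19/2$.

\section{Conclusion}\label{sec:conclusion}

The large-sample behavior of MI1 follows from a moment inequality, an exact
identity within cells, and concavity. Lemma~\ref{lem} makes no use of the
logistic model, so it applies to other estimating equations as well. The MI2
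method weakens the dependence between the two blocks of covariates and need not
be consistent. We have found its limiting distribution for finite supports, and
have not treated MI2 for infinite supports.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem}}

For $k=2,3,4$, let $\mF_k$ be generated by the patterns of all subjects and by
$C_{k1},\dots,C_{kn}$. It determines the recipients with pattern $k$ and their
sets of donors. Since $C_k$ contains $(Y,V)$, Equation~\eqref{eq:mar} implies
that
\begin{equation}\label{eq:cond}
 \text{given $\mF_k$, the $T_j$ are independent with laws
 $P(\,\cdot\mid C_k=C_{kj})$.}
\end{equation}

\subsubsection*{Proof of Lemma~\ref{lem} (i)}

By \eqref{eq:cond}, a recipient with pattern $k$ and each of its donors have the
same law given $\mF_k$. A recipient without donors contributes zero. Hence
$\E\{\delta_{ik}|f(T_{iv})|\}\le\E\{\delta_{ik}|f(T_i)|\}$, which is also true
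for $k=1$. Sum over $k$ and average over $i$ and $v$. \done

\subsubsection*{Proof of Lemma~\ref{lem} (ii)}

Let $\E_*$ and $\var_*$ refer to the draws, given the sample. The draws are
independent, so (i) gives
\begin{equation}\label{eq:noise}
 n\E(\hP f-\E_*\hP f)^2=\frac1{nM^2}\sum_{i,v}\E\var_*f(T_{iv})
 \le\frac{\E\{\hP(f^2)\}}M\le\frac{\E f^2}M\to0.
\end{equation}
It remains to compare $n\E_*\hP f$ with $\sum_i\Phi_i(f)$.

Both contain $\sum_i\delta_{i1}f(T_i)$. Fix $k\in\{2,3,4\}$. In a cell $c$ of
$C_k$, of probability $p_c$, let $N_c$ count the subjects with pattern $k$ and
let $D_c$ count the complete cases. Let $e_c$ be the average of $f(T_j)-m_k(c)$
over these complete cases, with $e_c=0$ if $D_c=0$. On $A_n$, the recipients in
the cell contribute $N_cm_k(c)+N_ce_c$ to $n\E_*\hP f$. The $k$th term of
\eqref{eq:Phi}, summed over the cell, is $N_cm_k(c)+\rho_k(c)D_ce_c$.
Subtracting gives, on $A_n$, the exact identity
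\begin{equation}\label{eq:identity}
 \sqrt n\Bigl\{\E_*\hP f-\frac1n\sum_{i=1}^n\Phi_i(f)\Bigr\}
 =\sum_{k=2}^4\ \sum_{\text{cells $c$ of $C_k$}}B_ce_c,\qquad
 B_c=\frac{N_c-\rho_k(c)D_c}{\sqrt n}.
\end{equation}
The numerator of $B_c$ is a sum of $n$ i.i.d.\ copies of
$I(C_k=c)(\delta_k-\rho_k\delta_1)$, which has mean zero. Thus
\[
 \E B_c^2=p_c\,\rho_k(c)\{\pi_1(c)+\pi_k(c)\}\le p_c\,\rho_k(c).
\]
Also $e_c\povr0$ by the law of large numbers, because $D_ce_c/n\povr0$ and
$D_c/n\povr p_c\pi_1(c)>0$. Each term $B_ce_c$ is therefore $o_p(1)$. This proves
the expansion when the support is finite.

For infinitely many cells we must also bound the tail of the sum. First, $\rho_k$
is bounded. Otherwise $\rho_k(c)>1$ along a sequence of distinct cells. Along it,
$q=p_c\{\pi_1(c)+\pi_k(c)\}\to0$, and at the sample size $n=\lceil1/q\rceil$,
\[
 P(N_c=1,\,D_c=0)\ge\tfrac12nq(1-q)^{n-1}\to\tfrac12\exp(-1),
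\]
contrary to \eqref{eq:defined}. Next, condition on $\mF_k$. The $B_c$ are then
fixed, and by \eqref{eq:cond} the finitely many $e_c$ with $D_c>0$ are
independent and centered, with variances at most $\sigma_c^2=\var(f\mid C_k=c)$.
So for any set $\mathcal C$ of cells and every $n$,
\[
 \E\Bigl(\sum_{c\in\mathcal C}B_ce_c\Bigr)^2
 \le(\sup\rho_k)\sum_{c\in\mathcal C}p_c\sigma_c^2.
\]
Since $\sum_cp_c\sigma_c^2\le\E f^2$, this bound is made arbitrarily small by
excluding finitely many cells. Hence \eqref{eq:identity} is $o_p(1)$ in all
cases.

Finally, $\Phi(f)$ is square integrable because the $\rho_k$ are bounded. By
\eqref{eq:mar}, $\E(\delta_km_k)=\E(\delta_kf)$ and
$\E\{\delta_1\rho_k(f-m_k)\}=0$, so $\E\Phi(f)=\E f$. \done

\subsubsection*{Proof of Lemma~\ref{lem} (iii)}

By (ii), the claim holds for $f_K=fI(|f|\le K)$. By (i), replacing $f$ with $f_K$
changes $\hP f-\E f$ by at most $2\E|f-f_K|$ in $L^1$, uniformly in $n$ and $M$.
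Let $K\to\infty$. \done

\subsection*{Proof of Theorem~\ref{thm:1}}

The matrix $G$ is finite by \eqref{eq:dom}. If $a^\tT Ga=0$, then $a^\tT\mX=0$
almost surely, so $a^\tT\Phi(S_\beta)=0$ and $a=0$ by (C2). Thus the least
eigenvalue $\lambda$ of $G$ is positive. The logistic model gives $\E S_\beta=0$
and $\E\|S_\beta\|^2=\tr G<\infty$. By Lemma~\ref{lem} (ii) and the CLT,
\begin{equation}\label{eq:clt}
 \sqrt n\,\hP S_\beta\dovr\mN\bigl(0,\E\{\Phi(S_\beta)^{\otimes2}\}\bigr).
\end{equation}

Let $w_n=\sup_{\|h\|\le n^{-1/4}}\|J_{\beta+h}-J_\beta\|$. By Lemma~\ref{lem}
(i), \eqref{eq:dom} and dominated convergence, $\E(\hP w_n)\le\E w_n\to0$. By
Lemma~\ref{lem} (iii), $\hP J_\beta\povr G$. Hence $\hP J_{\beta+h}=G+o_p(1)$
uniformly on the ball $\|h\|\le n^{-1/4}$. Integrating along segments gives, again
uniformly on the ball,
\begin{equation}\label{eq:linear}
 \hP S_{\beta+h}=\hP S_\beta-\{G+o_p(1)\}h.
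\end{equation}

On the boundary of the ball, \eqref{eq:clt} and \eqref{eq:linear} give
\[
 \sup_{\|h\|=n^{-1/4}}h^\tT\hP S_{\beta+h}
 \le O_p(n^{-3/4})-\{\lambda+o_p(1)\}n^{-1/2},
\]
which is negative with probability tending to one. The function
$h\mapsto\hP\ell_{\beta+h}$ then has a negative outward derivative on the whole
boundary. Its maximum over the ball is therefore attained in the interior, which
yields a root $\hb_{M1}$. The function is concave everywhere and, with
probability tending to one, strictly concave on the ball, so there is no other
root. Setting $h=\hb_{M1}-\beta$ in \eqref{eq:linear} gives
\[
 \sqrt n(\hb_{M1}-\beta)=\{G+o_p(1)\}^{-1}\sqrt n\,\hP S_\beta,
\]
and the theorem follows from \eqref{eq:clt}. \done

\subsection*{Proof of Theorem~\ref{thm:2}}

We have $Q\ge\epsilon P$ with $\epsilon=\min(\pi_1+\pi_4)>0$. As above, (C2)
implies that $\E J_b$ is positive definite for every $b$, so $\E\ell_b$ and
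$Q\ell_b$ are strictly concave. The first attains its maximum at $\beta$ and
hence tends to $-\infty$ as $\|b\|\to\infty$. So does the second, because
$\ell_b\le0$ gives $Q\ell_b\le\epsilon\E\ell_b$. Thus $\bd$ exists and is unique,
and $G_\dagger$ is positive definite.

Let $f$ be a function on the finite support of $Q$, which contains every
completed record. With probability tending to one, all recipients have donors. As
in \eqref{eq:noise}, $n\E(\hP_2f-\E_*\hP_2f)^2\le\max f^2/M\to0$.

Consider pattern 2 and a cell $c=(y,x_2,v)$ with $N_c$ recipients. Now let $D_c$
count their MI2 donors, let $e_c$ be the average of $f(y,X_{1j},x_2,v)-a_2(c)$
over these donors, and put
\[
 r_c=\frac{\E N_c}{\E D_c}=\frac{\pi_2\,P(x_2\mid y,v)}{\pi_1+\pi_3}.
\]
The recipients contribute
\[
 N_c\{a_2(c)+e_c\}=N_ca_2(c)+r_cD_ce_c+(N_c-r_cD_c)e_c
\]
to $n\E_*\hP_2f$. The last term is $o_p(\sqrt n)$, since $N_c-r_cD_c$ is a sum of
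bounded centered i.i.d.\ variables and $e_c\povr0$. Summing the first two terms
over the finitely many cells gives the sample total of
$\delta_2a_2+\kappa_2(a_3-\bar a)$. Pattern 3 is symmetric, and pattern 4 is
imputed as in MI1. Therefore
\[
 \hP_2f=\frac1n\sum_{i=1}^n\Gamma_i(f)+o_p(n^{-1/2}),\qquad
 \E\Gamma(f)=\E\{(\pi_1+\pi_4)f+(\pi_2+\pi_3)\bar a\}=Qf.
\]

Taking $f=S_{\bd}$ gives
$\sqrt n\,\hP_2S_{\bd}\dovr\mN(0,\E\{\Gamma(S_{\bd})^{\otimes2}\})$, and taking
$f=J_{\bd}$ gives $\hP_2J_{\bd}\povr G_\dagger$. On a finite support, $J_b$ is
continuous in $b$ uniformly over records. Hence \eqref{eq:linear} holds with
$(\hP_2,\bd,G_\dagger)$ in place of $(\hP,\beta,G)$, and the last paragraph of
the proof of Theorem~\ref{thm:1} applies with the same substitution. \done

\end{document}
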